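# A SHARP DOUBLY EXPONENTIAL THRESHOLD FOR AN UNANCHORED PROJECTION ALGORITHM WITH INFINITELY MANY HYPERPLANES IN $L_p$, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogbuisi's subgradient extragradient algorithm averages an infinite family of mappings and uses a Halpern anchor to obtain strong convergence. We ask when the anchor can be removed for linear data: the cost operator is zero, the feasible set is a closed subspace, and the mappings are generalized projections onto hyperplanes through the origin, with fixed weights. In a Hilbert space it can always be removed. Let $1<p<2$, let $\Gamma_m$ be the sum of all but the $m$ largest weights, and let $K(\gamma)=\limsup_m(\log(1/\Gamma_m))^{1/m}$. If $K(\gamma)>2/p$, the unanchored algorithm converges strongly in every 2-uniformly convex and $p$-uniformly smooth space. If $K(\gamma)<2/p$, it fails to converge strongly, for suitable linear data, in every infinite-dimensional $L_p$ space. The case $K(\gamma)=2/p$ is not decided.

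*Key words and phrases:* Generalized projection; Simultaneous projection method; Halpern iteration; Convex feasibility problem; Banach spaces.

*Mathematics Subject Classification.* 47J25, 47H09, 46B20, 41A65.

## 1. INTRODUCTION

Let $E$ be a real Banach space. It is *2-uniformly convex* if its modulus of convexity is at least $c\epsilon^2$, and *$p$-uniformly smooth* if its modulus of smoothness is at most $c't^p$, for some $c,c'>0$. Throughout, $1<p<2$ and $q=p/(p-1)$. The spaces $\ell_p$ and $L_p$ have both properties. We write $J$ for the normalized duality mapping and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. The *generalized projection* $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ over a nonempty closed convex set $C$.

Ogbuisi [14] considered the variational inequality for a monotone Lipschitz operator $A$ on $C$, together with the fixed point problem for infinitely many relatively nonexpansive mappings. Building on the subgradient extragradient method [4], he proposed an algorithm whose version for convex sets $C_j$ [14, Algorithm 4.2] is
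$$
\begin{cases}
y_n=\Pi_CJ^{-1}(Jx_n-\tau_nAx_n),\\
T_n=\{w:\langle w-y_n,Jx_n-\tau_nAx_n-Jy_n\rangle\le0\},\\
z_n=\Pi_{T_n}J^{-1}(Jx_n-\tau_nAy_n),\\
x_{n+1}=J^{-1}\big(\alpha_nJv+\beta_nJz_n+\sum_{j}\gamma_{n,j}J\Pi_{C_j}z_n\big),
\end{cases}\tag{1.1}
$$
with self-adaptive steps $\tau_n$. His strong convergence theorem relies on the anchor $v$, through the conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

For general convex sets some such device is to be expected, because alternating projections may converge only weakly even in a Hilbert space [9]. Linear data behave differently. Let $A=0$, so that $z_n=\Pi_Cx_n$. Let $C$ be a closed subspace and let the $C_j=H_j$ be closed hyperplanes through the origin. With fixed weights and no anchor, (1.1) becomes a method of Cimmino type:
$$
z_n=\Pi_Cx_n,\qquad x_{n+1}=J^{-1}\Big(\beta Jz_n+\sum_j\gamma_jJ\Pi_{H_j}z_n\Big).\tag{1.2}
$$
In a Hilbert space, $z_n\mapsto z_{n+1}$ is a positive self-adjoint contraction of $C$. So (1.2) converges strongly for all weights.

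The closest results known to us in Banach spaces concern finitely many subspaces. Deutsch [6] and Pinkus [16] proved that the alternating algorithm converges in uniformly convex and uniformly smooth spaces when the sum of the subspaces is closed. Bargetz and Medjic [2] connected that algorithm with Bregman projections and obtained rates under regularity assumptions. For infinite families in Hilbert spaces, Censor and Nisenbaum [5] studied anchored averaging methods. These results do not say whether (1.2) needs an anchor in $L_p$.

We show that the answer is governed by the decay of the weights. Let $\Gamma_m$ be the sum of all but the $m$ largest $\gamma_j$, and put
$$
K(\gamma)=\limsup_{m\to\infty}\big(\log(1/\Gamma_m)\big)^{1/m}\in[1,\infty].
$$

- If $K(\gamma)>2/p$, then (1.2) converges strongly for all linear data in every 2-uniformly convex and $p$-uniformly smooth space (Theorem 3.3). No closedness or regularity is assumed.
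- If $K(\gamma)<2/p$, then every infinite-dimensional $L_p$ space contains linear data for which (1.2) does not converge strongly (Theorem 3.10).

For weights proportional to $\exp(-K^j)$, the critical base is therefore exactly $K=2/p$.

Several ingredients are borrowed. The reduction of strong convergence to one small pairing along a subsequence comes from the theory of greedy algorithms [10, 7]. The pivoting estimate of Lemma 2.3 is of the kind used in [3]. Turning a vector slowly through successive planes is the strategy of [9, 11], and Lemma 3.4 uses a product space as in [15].

## 2. PRELIMINARIES

**Lemma 2.1** (see [1, 12, 13]). *Let $E$ be 2-uniformly convex and $p$-uniformly smooth, and let $M$ be a closed subspace.*

(a) *There is $c_1>0$ such that $\phi(x,y)\ge c_1\|x-y\|^2$ for all $x,y$.*

(b) *The modulus of convexity of $E^*$ is at least $c_2\epsilon^q$ for some $c_2>0$.*

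(c) *The maps $J$, $J^{-1}$ and $\Pi_M$ are continuous, and $z=\Pi_Mx$ if and only if $z\in M$ and $Jx-Jz\in M^\perp$.*

By (c), $J\Pi_Mx$ is the element of least norm in $Jx+M^\perp$, and $\phi(\Pi_Mx,x)=\|x\|^2-\|\Pi_Mx\|^2$.

We write $\lesssim$ for inequality up to a constant factor, and $\asymp$ when this holds in both directions. Put $\psi(a)=|a|^{p-1}\operatorname{sgn}a$, and apply $\psi$ to sequences coordinatewise. For real $a,x$,
$$
|\psi(a+x)-\psi(a)|\le2|x|^{p-1}.\tag{2.1}
$$
Integration gives $|a+x|^p\le|a|^p+p\psi(a)x+2|x|^p$. Hence unit vectors $v,v'\in\ell_p$ satisfy
$$
\langle v,\psi(v')\rangle\ge1-2\|v-v'\|^p.\tag{2.2}
$$

**Lemma 2.2.** *Let $y\in\ell_p$, $\xi=\psi(y)$, and $u\in\ell_q$ with $1\le\|u\|\le3$. Let $t$ minimize $\|\xi-tu\|$. Define the residual, the gain and the resistance by*
$$
g=\langle y,u\rangle,\qquad G=\|\xi\|^q-\|\xi-tu\|^q,\qquad R=\sum_iu_i^2|y_i|^{2-p}.
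$$
*Then, with constants depending only on $p$,*
$$
tg\ge0,\qquad Rt^2+|t|^q\lesssim G,\qquad |g|\lesssim(GR)^{1/2}+G^{1/p}.
$$

*Proof.* The convex function $s\mapsto\|\xi-su\|^q$ has derivative $-qg$ at $0$, which gives the first claim. Since $q>2$,
$$
|a+x|^q-|a|^q-q\psi^{-1}(a)x\asymp|a|^{q-2}x^2+|x|^q\asymp|a+x|^{q-2}x^2+|x|^q .
$$
Also $|\xi_i|^{q-2}=|y_i|^{2-p}$. Take $a=\xi_i-tu_i$, $x=tu_i$ and sum over $i$. The linear terms sum to zero by minimality, and the second claim follows.

Taking $a=\xi_i$ and $x=\pm su_i$ instead gives $s|g|\lesssim G+Rs^2+s^q$ for all $s>0$. If $G=0$, let $s\to0$. Otherwise choose $s=\min\{(G/R)^{1/2},G^{1/q}\}$. ∎

**Lemma 2.3.** *Any $m$ vectors in a normed space can be ordered as $v_1,\dots,v_m$ so that the following holds, where $Y_i=\operatorname{span}(v_1,\dots,v_i)$ and $\delta_i=\operatorname{dist}(v_i,Y_{i-1})$. The $\delta_i$ are nonincreasing, $\operatorname{dist}(v_j,Y_{i-1})\le\delta_i$ for all $j$, and for all scalars $c_l$,*
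$$
\delta_i\sum_{l\le i}|c_l|\le2^i\Big\|\sum_{l\le i}c_lv_l\Big\|.
$$

*Proof.* At each step choose a remaining vector farthest from the current span. This gives the first two claims. Suppose $\delta_i>0$ and put $y=\sum_{l\le i}c_lv_l$. Apply to $y$ a norm-one functional that vanishes on $Y_{l-1}$ and equals $\delta_l$ at $v_l$. We get $|c_l|\le\|y\|/\delta_i+\sum_{l<l'\le i}|c_{l'}|$, and downward induction finishes the proof. ∎

**Lemma 2.4.** *Let $f:\mathbb R\to\mathbb R$ be smooth, with $|f^{(i)}|\le B$ for $0\le i\le4$, and let $\epsilon>0$. There are finitely many real numbers $\mu_l,\sigma_l$ with $\sum|\mu_l|\lesssim B$ such that*
$$
\Big|\sum_l\mu_l\psi(s\cos\sigma_l+s'\sin\sigma_l)-s^{p-1}f(s'/s)\Big|\le\epsilon s^{p-1}
$$
*whenever $s>0$ and $-1\le s'/s\le2$. The implied constant depends only on $p$.*

*Proof.* Multiply $f$ by a fixed compactly supported smooth function equal to $1$ on $[-1,2]$. Put $\tilde f(\sigma)=(\cos\sigma)^{p-1}f(\tan\sigma)$ for $|\sigma|<\pi/2$, and extend it smoothly by $\tilde f(\sigma+\pi)=-\tilde f(\sigma)$. Only odd frequencies $n$ occur in $\tilde f$, with coefficients $O(Bn^{-4})$. By [8, 3.631.9],
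$$
\int_0^{\pi/2}\cos^{p-1}\sigma\,\cos n\sigma\,d\sigma=\frac{\pi\,\Gamma(p)}{2^p\,\Gamma(\frac{p+1+n}2)\,\Gamma(\frac{p+1-n}2)}.
$$
For odd $n$, the reflection formula shows that this is nonzero and of order $|n|^{-p}$. Dividing Fourier coefficients, we write $\tilde f$ as the convolution of $\psi\circ\cos$ with a continuous function bounded by $O(B)$. Riemann sums approximate the convolution uniformly, and homogeneity gives the claim. ∎

## 3. MAIN RESULTS

We work under the following conditions.

- **A1.** $E$ is 2-uniformly convex and $p$-uniformly smooth, with $1<p<2$.
- **A2.** $C$ is a closed subspace, $H_j=\ker u_j$ with $0\ne u_j\in E^*$, and $F=C\cap\bigcap_jH_j$.
- **A3.** $\gamma_j>0$ for all $j\ge1$, and $\beta=1-\sum_j\gamma_j\ge0$.

The order of the hyperplanes plays no role, so we take $(\gamma_j)$ nonincreasing. Then $\Gamma_m=\sum_{j>m}\gamma_j$.

**Algorithm 3.1.** *Choose $x_0\in E$.*

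**Step 1.** *Compute $z_n=\Pi_Cx_n$.*

**Step 2.** *Compute $x_{n+1}=J^{-1}\big(\beta Jz_n+\sum_j\gamma_jJ\Pi_{H_j}z_n\big)$.*

Put $\xi_n=Jz_n$, and let $t_{j,n}$ minimize $\|\xi_n-tu_j\|$.

**Lemma 3.2.** *The vector $\xi_{n+1}$ is determined by the conditions $J^{-1}\xi_{n+1}\in C$ and*
$$
\langle h,\xi_{n+1}\rangle=\langle h,\xi_n\rangle-\sum_j\gamma_jt_{j,n}\langle h,u_j\rangle\qquad(h\in C).\tag{3.1}
$$
*Moreover, for every $s\ge1$,*
$$
\|\xi_{n+1}\|^s\le\|\xi_n\|^s-\sum_j\gamma_j\big(\|\xi_n\|^s-\|\xi_n-t_{j,n}u_j\|^s\big).\tag{3.2}
$$

*Proof.* Lemma 2.1(c) gives $J\Pi_{H_j}z_n=\xi_n-t_{j,n}u_j$, so $Jx_{n+1}=\xi_n-\sum_j\gamma_jt_{j,n}u_j$. Now apply Lemma 2.1(c) to $C$ and use the convexity of $\|\cdot\|^s$. ∎

### 3.1. Convergence above the threshold

**Theorem 3.3.** *Suppose that A1–A3 hold and $K(\gamma)>2/p$. Then the sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $\Pi_Fx_0$.*

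*Proof.* By homogeneity, assume $\|\xi_0\|\le1$ and $\|u_j\|=1$. Put $g_{j,n}=\langle z_n,u_j\rangle$ and $\Delta_{j,n}=\|\xi_n\|^2-\|\xi_n-t_{j,n}u_j\|^2$. Lemma 2.1 gives
$$
\Delta_{j,n}=\phi(\Pi_{H_j}z_n,z_n)\ge c_1g_{j,n}^2 .
$$
The midpoint of $\xi_n$ and $\xi_n-t_{j,n}u_j$ has norm at least $\|\xi_n-t_{j,n}u_j\|$. So Lemma 2.1(b) gives $\Delta_{j,n}\ge c_2|t_{j,n}|^q$. By (3.2),
$$
\sum_n\sum_j\gamma_j\big(g_{j,n}^2+|t_{j,n}|^q\big)\lesssim1.\tag{3.3}
$$

We first find a subsequence along which
$$
\langle z_n,\xi_0-\xi_n\rangle\to0.\tag{3.4}
$$
Choose $\theta\in(0,1/2)$ and $K_1$ with $\kappa:=(1/p+\theta)/(1/2-\theta)<K_1<K(\gamma)$. Let $m$ be one of the infinitely many integers with $\Gamma_m\le\exp(-K_1^m)$. Apply Lemma 2.3 in $C^*$ to the vectors $\gamma_j^{1/2}u_j|_C$, $j\le m$.

For $N=\exp(m^2\kappa^l)$, $0\le l\le m$, the $m+1$ intervals $(N^{-1/p-\theta},N^{-1/2+\theta})$ are disjoint. One of them contains no $\delta_i$. Fix its $N$, and let $i$ be the number of $\delta$'s that are at least $N^{-1/2+\theta}$. By (3.3), some $n\in[N,2N]$ satisfies
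$$
\gamma_j^{1/2}|g_{j,n}|\lesssim N^{-1/2}\quad\text{for all }j.\tag{3.5}
$$

By (3.1), $(\xi_0-\xi_n)|_C=\sum_ja_ju_j|_C$ with $a_j=\gamma_j\sum_{n'<n}t_{j,n'}$. Hölder's inequality and (3.3) give
$$
|a_j|\lesssim(N\gamma_j)^{1/p}\le N^{1/p}\gamma_j^{1/2},\qquad \sum_{j>m}|a_j|\lesssim(N\Gamma_m)^{1/p}.
$$
Each of our $m$ vectors lies within $N^{-1/p-\theta}$ of $Y_i$. Hence $(\xi_0-\xi_n)|_C=y+e$ with $y\in Y_i$ and
$$
\|e\|\lesssim mN^{-\theta}+(N\Gamma_m)^{1/p}.
$$
The right side tends to zero as $m\to\infty$, since $m^2\le\log N\le m^2\kappa^m$. In particular $\|y\|\le3$ eventually. Lemma 2.3 and (3.5) now give $|\langle z_n,y\rangle|\lesssim2^mN^{-\theta}\to0$. This proves (3.4).

Pass to a further subsequence with $z_n\rightharpoonup\bar z$. By (3.3), $\bar z\in F$. The whole sequence $\|z_n\|$ is nonincreasing, so (3.4) gives $\lim\|z_n\|^2=\langle\bar z,\xi_0\rangle$. By (3.1), $\langle\bar z,\xi_n\rangle=\langle\bar z,\xi_0\rangle$ for all $n$. Therefore, along the whole sequence,
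$$
\phi(\bar z,z_n)\to\|\bar z\|^2-\lim\|z_n\|^2\le0,
$$
and $z_n\to\bar z$. Also $\|Jx_{n+1}-\xi_n\|\to0$ by (3.3), so $x_n\to\bar z$. Finally $Jx_0-J\bar z\in F^\perp$, which means that $\bar z=\Pi_Fx_0$. ∎

### 3.2. Construction below the threshold

From now on $K(\gamma)<2/p$. Call a sequence of nonnegative weights *bad* if Algorithm 3.1 with these weights fails to converge strongly for some linear data in $\ell_p$.

**Lemma 3.4.** *There are $K\in(1,2/p)$ and numbers $\gamma'_j\gtrsim\exp(-K^j)$, with $\sum\gamma'_j\le1$, that have the following property. If $(w_j)$ is bad and $\sum_jw_j/\gamma'_j\le1$, then $(\gamma_j)$ is bad.*

*Proof.* Choose $K_1>K(\gamma)$, an integer $l\ge2$, and $K$ with $K_1^{l/(l-1)}<K<2/p$. Let $j'\le jl/(l-1)$ be the $j$th positive integer not divisible by $l$. Let $S_j$ consist of $j'$ and the odd multiples of $2^jl$. These sets are disjoint, and consecutive members of $S_j$ differ by at most $2^{j+1}l$. By monotonicity,
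$$
\gamma'_j:=\sum_{i\in S_j}\gamma_i\ge\frac{\Gamma_{j'}}{2^{j+1}l}\gtrsim\exp(-K^j).
$$

Take data $C,(u_j)$ that diverge with the weights $(w_j)$. Put $\theta_j=w_j/\gamma'_j$ and $\theta_0=1-\sum_{j\ge1}\theta_j$. In $\ell_p(\ell_p)\cong\ell_p$, let
$$
C'=\{(\theta_j^{1/p}h)_{j\ge0}:h\in C\}.
$$
To each index in $S_j$ assign the functional $u_j$ acting on the $j$th component. To all other indices assign a hyperplane containing $C'$. By Lemma 3.2, $(\theta_j^{1/q}\xi_n)_{j\ge0}$ is a dual orbit for these data and the weights $\gamma$. It does not converge. ∎

The construction rests on the following observation. A constraint coupled to a coordinate with small strength $b$ needs about $R/b^2$ steps to act. In $\ell_p$ its resistance $R$ can vary with the iterate, from about $b^{2-p}$ to about $1$. So the constraint can act in about $b^{-p}$ steps and then be suspended for about $b^{-2}$ steps. We use this to carry most of the norm from one coordinate to the next. Each transfer uses up one hyperplane. All the other hyperplanes are reused, and they occupy a set of indices of density zero.

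**Parameters.** Fix $\kappa\in(K,2/p)$, then $\eta>0$, and then an integer $r\ge3$, so that
$$
1+7\eta<\kappa,\qquad \kappa(p+7\eta)+3\eta<2,\qquad (p+5\eta)\kappa^{2-r}\le\eta/2.\tag{3.6}
$$
Let $D=\lceil16/(p-1)\rceil$, and put
$$
b_k=e^{-\kappa^k},\qquad T_k=b_k^{-p-7\eta},\qquad \lambda_k=b_k^{\eta/(q-2)},\qquad \vartheta_k=b_k^{(2-p-6\eta)/(q-2)},
$$
$$
L_k=\lceil k^{1/4}\rceil,\qquad N_k=L_k^D,\qquad \omega_k=N_k^{-1/(2q)},\qquad I_k=\lfloor(1-\omega_k)N_k\rfloor .
$$
There is one *stage* for each $k\ge k_0$, where $k_0$ is large. We drop the subscript $k$ when discussing stage $k$. Implied constants never depend on $k$ or $k_0$. A quantity is *negligible* if it is $O(b^\delta)$ for some $\delta>0$ independent of $k$ and $k_0$. A negligible quantity stays negligible when multiplied by a fixed power of $N$.

**Variables.** The subspace $C$ will be parametrized by three kinds of variables: carriers, nodes and gates. The *carriers* are $a_k$, $k\ge k_0$, and we set $a_{k_0-1}=0$. For stage $k$ define
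$$
s=a_k+a_{k+1}+a_{k+2},\qquad s'=a_{k+1}+a_{k+2},\qquad P=Ns'/s\quad(s>0).
$$
We call $P$ the *position*.

There are $2r$ *banks*, indexed by $(\mathbb Z/r)\times(\mathbb Z/2)$. Each bank has its own *nodes* $\nu_1,\dots,\nu_D$ and its own hyperplanes, called *switches*. It has one *master* switch at level $0$, and *digit* switches $(d,h)$ at level $d$, for $1\le d\le D$ and $h=0,1,2,\dots$. Stage $k$ uses the two banks whose first index is $k\bmod r$.

For $0\le i\le I$, write
$$
\frac{i+2}{N}=\sum_{d=1}^Dh_dL^{-d},\qquad 0\le h_d<L.
$$
*Chain $i$* of stage $k$ consists of the master and the switches $(d,h_d)$ of the bank $(k\bmod r,\,i\bmod2)$.

Fix smooth functions $\chi_0,\chi_1:\mathbb R\to[0,1]$. The first equals $1$ on $[-0.6,0.6]$ and vanishes outside $(-0.7,0.7)$. The second equals $1$ on $[-0.7,0.7]$ and vanishes outside $(-0.8,0.8)$. Each switch in the two banks of stage $k$ has a *profile*
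$$
f(P)=\vartheta+1-\sum_i\chi_0(P-i)\ \text{ (master)},\qquad f(P)=1-\sum_i\chi_1(P-i)\ \text{ (digit)},
$$
where $i$ runs over the chains containing the switch. Stage $k$ has only $O(L)$ distinct profiles, and we introduce one *gate* variable $c$ for each of them.

For each profile, Lemma 2.4 gives linear forms $\ell_l=s\cos\sigma_l+s'\sin\sigma_l$ and numbers $\mu_l$, with $\sum|\mu_l|\lesssim N^4$, such that $Z=\sum_l\mu_l\psi(\ell_l)$ satisfies
$$
|Z-s^{p-1}f(P)|\le bs^{p-1}\qquad(s>0,\ -N\le P\le2N).\tag{3.7}
$$

**The subspace.** Each carrier and each node occupies one coordinate of $\ell_p$. Each gate occupies a finite block of coordinates, with entries
$$
c,\qquad c,\qquad (\lambda|\mu_l|)^{1/p}\big(\ell_l-c\operatorname{sgn}\mu_l\big)\quad\text{(one for each $l$)}.
$$
Let $C$ be the closed subspace of all vectors in $\ell_p$ of this form. For a variable $a$, let $e_a\in C$ be the finitely supported vector with $a=1$ and all other variables zero.

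**The hyperplanes.** Write $[a_k]$ and $[\nu_d]$ for coordinate functionals, with $[\nu_0]=[\nu_{D+1}]=0$. Write $[c]'$ and $[c]''$ for the first two coordinate functionals of a gate block. Their difference vanishes on $C$.

*Drain $k$* is the hyperplane with normal $[a_k]$. A switch at level $d$ has the normal
$$
u=[\nu_{d+1}]-[\nu_d]+\sum_k\Big(b_km_k+b_k^\eta\big([c_k]'-[c_k]''\big)\Big).\tag{3.8}
$$
Here $k$ runs over the stages that use its bank, $c_k$ is the gate for its profile at stage $k$, and
$$
m_k=\begin{cases}-[a_{k+1}]&\text{for the master},\\ hL_k^{-d}([a_k]+[a_{k+1}])&\text{for $(d,h)$ with }h<L_k,\\ 0&\text{otherwise.}\end{cases}
$$
For large $k_0$ we have $1\le\|u\|_q\le\|u\|_1\le3$. Along chain $i$ of stage $k$ the node terms cancel, and the functionals $m_k$ add up to
$$
M_i=\frac{i+2}N[a_k]-\Big(1-\frac{i+2}N\Big)[a_{k+1}].
$$

**The weights.** List the switches of all banks, with the masters first and the others in order of increasing $h$. The $l$th switch receives the index $j=l^2$ and the weight $w_j=2^{-j-1}\gamma'_j$. A switch in a chain of stage $k$ has index $O(\sqrt k)$. Its weight is therefore at least $b^{\eta/2}$ when $k_0$ is large.

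Drain $k$ receives the $k$th nonsquare index, which is $k+O(\sqrt k)$, and the weight $b_k^{p+5\eta}$. The finitely many remaining indices receive weight zero. Since $\kappa>K$, we have $\sum w_j/\gamma'_j\le1$ for large $k_0$.

**The initial point.** Set $a_{k_0}=1$, and set all other carriers and all nodes to zero. Choose each gate value to minimize the norm of its block. This defines $y_0\in C$; the estimate in Lemma 3.5(i) shows that its norm is finite. Put $x_0=J^{-1}\psi(y_0)$ and run Algorithm 3.1 with the weights $w_j$.

The vector $y_n=\psi^{-1}(\xi_n)$ is a positive multiple of $z_n$, so it lies in $C$. The value of a variable at time $n$ means its value in $y_n$. With the notation of Lemma 2.2, put
$$
\mathcal E_n=\|y_n\|^p=\|\xi_n\|^q,\qquad d_n=\sum_jw_jG_{j,n}.
$$

### 3.3. Divergence below the threshold

**Lemma 3.5.** *The following hold at all times. Put $Y=|a_k|+|a_{k+1}|+|a_{k+2}|$.*

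(i) *Every gate of stage $k$ satisfies $|c|\le Y$. The blocks of stage $k$ contribute at most a negligible multiple of $Y^p$ to $\mathcal E_n$.*

(ii) *The difference $\langle e_{a_k},\xi_n\rangle-\psi(a_k)$ is negligible.*

(iii) *Let $s\ge1/5$ and $-N\le P\le2N$. Let $R^{(k)}$ be the contribution of the stage $k$ gate to the resistance of a switch with profile $f$. If $f(P)\ge1$, then $R^{(k)}\gtrsim b^{3\eta}$, and we call the switch **blocked**. If $f(P)=0$, then $R^{(k)}\lesssim b^{2-p}$. For a master, $R^{(k)}\gtrsim b^{2-p-3\eta}$, and the reverse bound also holds when $f(P)=\vartheta$.*

*Proof.* Every normal annihilates $e_c$. By (3.1) and the initial choice, $\langle e_c,\xi_n\rangle=0$ for all $n$. This says that
$$
2\psi(c)=\lambda\sum_l\mu_l\psi(\ell_l-c\operatorname{sgn}\mu_l).
$$
By (2.1), $|2\psi(c)-\lambda Z|\le2\lambda\sum|\mu_l|\,|\psi(c)|\le|\psi(c)|$. Hence
$$
\lambda|Z|/3\le|c|^{p-1}\le\lambda|Z|\lesssim\lambda N^4Y^{p-1}.
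$$
So $|c|\le Y$, and the block contributes $O(\lambda N^4Y^p)$ to $\mathcal E_n$. This proves (i), and shows that $\mathcal E_n\le\mathcal E_0\in[1,2]$.

The same block contributes $O(\lambda N^4)$ to the pairing of $\xi_n$ with each of $e_{a_k}$, $e_{a_{k+1}}$, $e_{a_{k+2}}$, and nothing for the other carriers. This proves (ii).

Finally, $R^{(k)}=2b^{2\eta}|c|^{2-p}\asymp b^{3\eta}|Z|^{q-2}$. Part (iii) follows from (3.7), because $b=o(\vartheta)$ and $q-2\ge2-p$. ∎

By (3.2), $\sum_nd_n\le2$. Let $\Omega$ be a set of pairs $(j,n)$ involving at most $T'$ different times. Lemma 2.2 and Hölder's inequality give
$$
\sum_\Omega w_j|t_{j,n}|\lesssim (T')^{1/p},\qquad\text{and}\qquad\sum_\Omega w_j|t_{j,n}|\lesssim(T'/R_0)^{1/2}\ \text{ if }R_{j,n}\ge R_0\text{ on }\Omega.\tag{3.9}
$$

The *push of stage $k$* over a set of times is the sum of the terms $b_kw_jt_{j,n}m_k$ over those times and over the switches of its two banks. By (3.1), the number $\langle e_{a_k},\xi_n\rangle$ changes only through drain $k$ and through subtraction of the pushes of stages $k-1$ and $k$.

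Call a time $n$ *good* for stage $k$ if $d_n\le b^{p+\eta}$. At most $2b^{-p-\eta}$ times are not good. Lemma 3.5(iii), (3.6) and (3.9) give two facts.

- **(F1)** Up to time $T_{k+1}$, the sum of $b\,w_j|t_{j,n}|$ over switches blocked by their stage $k$ gates is $O\big(b(T_{k+1}/b^{3\eta})^{1/2}\big)$. This is negligible.
- **(F2)** For a master of stage $k$, consider the times that are not good and satisfy $s\ge1/5$ and $-N\le P\le2N$. The sum of $b\,w_j|t_{j,n}|$ over these times is $O(b^\eta)$.

**Lemma 3.6.** *Let $n\le T_k$.*

(i) *The sum $\sum_{k'\ge k+2}|a_{k'}|^p$ is negligible. So are the push of stage $k+1$ and the effect of drain $k+1$, over any set of times up to $T_k$.*

(ii) *If $n$ is good, then $\mathcal E_n-|a_k|^p-|a_{k+1}|^p$ is negligible.*

*Proof.* (i) For $k'\ge k+1$, the push of stage $k'$ is $O(b_{k'}T_k^{1/p})$ by (3.9). The effect of drain $k'$ is $O(b_{k'}^{p+5\eta}T_k)$. Since $\kappa>1+7\eta$, both are bounded by a fixed positive power of $b_{k'}$. Apply Lemma 3.5(ii) and sum over $k'$.

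(ii) The gain of drain $k'$ is $|a_{k'}|^p$. Thus
$$
\sum_{k'<k}|a_{k'}|^p\le d_n/b_{k-1}^{p+5\eta}\le b^\eta .
$$
The finitely many switches $(d,0)$ have weights independent of $k_0$, and their residuals are $\nu_{d+1}-\nu_d$. By Lemma 2.2 these residuals are $O(d_n^{1/2})$, so all nodes are negligible.

By Lemma 3.5(i), the gate blocks of stages up to $k-3$ contribute $O(\sum_{k'<k}|a_{k'}|^p)$, and the later blocks contribute a negligible amount. Together with (i), this proves (ii). ∎

**Lemma 3.7.** *Let $n\le T_k$, $s\ge1/4$ and $0\le i\le I$.*

(i) *If $|P-i|\le0.7$ and $n$ is good, then the master of chain $i$ has $t_{j,n}\ge0$.*

(ii) *If $|P-i|\le0.6$, then $d_n\ge b^{p+4\eta}$.*

*Proof.* In both parts we may assume that $n$ is good. For $k'\le k-r+2$, drain $k'$ has weight at least $b^{\eta/2}$ by (3.6). Hence $|a_{k'}|^p\le b^{p+\eta/2}$, and so $|a_{k'}|\le b^{1+\eta/4}$. By Lemma 3.5(i), the gates of stages up to $k-r$ are also $O(b^{1+\eta/4})$. By (3.6) again, the coefficients in (3.8) from stages $k'\ge k+r$ have sum $O(b^2)$.

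So for a switch in chain $i$, the stages other than $k$ contribute $O(b^{1+\eta/4})$ to its residual and $O(b^{2-p})$ to its resistance.

Let $V=\max_d|\nu_d|$ in this bank. A digit switch of the chain has $f(P)=0$. Hence it has $R\lesssim(V+b)^{2-p}$, and also $G\le b^{p+\eta/2}$. By Lemma 2.2, its residual $g_d$ satisfies
$$
|g_d|\lesssim b^{\eta/4}(V+b).
$$
On the other hand, $g_d=\nu_{d+1}-\nu_d+O(b)$ and $\nu_{D+1}=0$, so $V\lesssim b+\sum_{d\ge1}|g_d|$. It follows that $V\lesssim b$ and $|g_d|\lesssim b^{1+\eta/4}$.

Now sum the residuals along the chain. The residual $g_0$ of the master satisfies
$$
g_0=b\langle y_n,M_i\rangle+O(b^{1+\eta/4})=b\Big(\frac{s(i+2-P)}N+O(|a_{k+2}|)+O(b^{\eta/4})\Big)\gtrsim\frac bN,
$$
by Lemma 3.6(i). Since $tg\ge0$, this proves (i).

If $|P-i|\le0.6$, the master has $R\lesssim b^{2-p-3\eta}$. Lemma 2.2 then gives $G\gtrsim b^{p+3\eta}/N^2$. Its weight is at least $b^{\eta/2}$, and (ii) follows. ∎

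**Lemma 3.8.** *Let $0\le i<I$. Consider an interval of times in $[0,T_k]$ on which $s\ge1/4$ and $i-0.2\le P\le i+1.2$. If $i=I-1$, the upper bound may be replaced by $2N$. Then, up to a negligible error, the push of stage $k$ over this interval is*
$$
\Phi M_i+\Phi'M_{i+1}\qquad\text{with }\Phi,\Phi'\ge0.
$$
*If the interval contains no good time, the push is negligible.*

*Proof.* Chains $i$ and $i+1$ lie in different banks. All other switches of these two banks are blocked throughout the interval, so (F1) applies to them.

Consider chain $i$. Let $\Phi_d$ be the sum of $b\,w_jt_{j,n}$ over the interval, for its switch at level $d$. Apply (3.1) to $e_{\nu_d}$. By (F1), $\Phi_d-\Phi_{d-1}$ equals $b$ times the change in $\psi(\nu_d)$, up to a negligible error. The nodes are bounded, so each $\Phi_d-\Phi_0$ is negligible. This bank therefore contributes $\Phi_0M_i$ to the push, up to a negligible error.

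Whenever the master is not blocked, we have $|P-i|\le0.7$. By Lemma 3.7(i), its step can be negative only when it is blocked or the time is not good. By (F1) and (F2), the negative part of $\Phi_0$ is negligible. If there is no good time, $\Phi_0$ itself is negligible by (F2). The same argument applies to chain $i+1$. ∎

Call a time $n\le T_{k-1}$ a *$k$-start* if $a_k>0$ and $\mathcal E_n-a_k^p\le N_k^{-4}$.

**Lemma 3.9.** *Let $n_k$ be a $k$-start with $\mathcal E_{n_k}\ge1/2$. Then there is a $(k+1)$-start $n_{k+1}\ge n_k$ with $\mathcal E_{n_k}-\mathcal E_{n_{k+1}}\lesssim k^{-2}$.*

*Proof.* Put $\zeta_n=(\psi(a_k),\psi(a_{k+1}))$ and $W_n=\|\zeta_n\|_q^q=|a_k|^p+|a_{k+1}|^p$. By (3.1) and Lemma 3.5(ii), one step changes $a_k,a_{k+1},a_{k+2}$ negligibly. The same is therefore true of $s$ and $P$ when $s\ge1/4$.

*Part 1: the chains move the position from $0$ to $I$.* We construct times $n_k=\tau_0<\dots<\tau_I$ such that
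$$
|P(\tau_i)-i|\le0.05,\qquad s(\tau_i)\ge1/4,\qquad W_{\tau_i}\ge W_{n_k}-C_1iN^{-p},\tag{3.10}
$$
and $d_n\ge b^{p+4\eta}$ for $n_k\le n<\tau_i$. Here $C_1$ is a constant. The case $i=0$ holds because $|a_{k+1}|\le N^{-2}$ at a $k$-start.

Given $\tau_i$ with $i<I$, let $\tau\ge\tau_i$ be the first time at which one of the following fails:
$$
n\le T_k-1,\qquad |a_{k-1}|\le\omega^{3/2},\qquad s\ge1/4,\qquad i-0.1\le P\le i+1.\tag{3.11}
$$
Lemma 3.7(ii) gives $d_n\ge b^{p+4\eta}$ on $[\tau_i,\tau)$. Thus $\tau-n_k\le2b^{-p-4\eta}$. So the first condition still holds at $\tau$, and the effect of drain $k$ on $[n_k,\tau)$ is $O(b^\eta)$.

If $k>k_0$, consider stage $k-1$ on $[\tau_i,\tau)$. Its value of $s$ is at least $1/5$, and its position is $N_{k-1}(1+O(\omega^{3/2}))$. This lies in $[I_{k-1}+1,\,2N_{k-1}]$. So all its switches are blocked, and its push is negligible by (F1).

Lemmas 3.5(ii), 3.6(i) and 3.8 now give, for $\tau_i\le n\le\tau$,
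$$
\zeta_n=\zeta_{\tau_i}-\Phi M_i-\Phi'M_{i+1}+\text{negligible},\qquad\Phi,\Phi'\ge0.\tag{3.12}
$$

Let $v$ be the unit vector of $\ell_p^2$ in the direction $(N-i-3,\,i+3)$. Then $\langle v,M_i\rangle\le0$ and $\langle v,M_{i+1}\rangle=0$. The direction of $(a_k,a_{k+1})$ at time $\tau_i$ is within $O(1/N)$ of $v$. By (3.12) and (2.2),
$$
\|\zeta_n\|\ge\langle v,\zeta_n\rangle\ge\|\zeta_{\tau_i}\|-O(N^{-p}).
$$
So $W_n\ge W_{\tau_i}-C_1N^{-p}$ for $\tau_i\le n\le\tau$, with $C_1$ independent of $i$ and $k$.

We check the remaining conditions of (3.11) at time $\tau$.

- We have $|a_{k-1}|^p\le\mathcal E_{n_k}-W_\tau\lesssim N^{1-p}=\omega^{2p}$. So the second condition holds.
- We have $W_\tau\ge0.4$. Since single steps are negligible, also $a_k>0$ and $a_{k+1}\ge-O(1/N)$. So the third condition holds.
- By (3.12), $a_k$ has not increased and $a_{k+1}$ has not decreased, up to negligible errors. For $i\ge1$ this gives $P(\tau)\ge P(\tau_i)-o(1)$. For $i=0$ it gives $P(\tau)\ge-O(1/N)$.

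The only possible failure is therefore $P(\tau)>i+1$, and the excess is negligible. Set $\tau_{i+1}=\tau$. This completes the induction.

*Part 2: the drain finishes the transfer.* The interval $[\tau_{I-1},\tau_I)$ contains a good time $n^*$. Otherwise Lemma 3.8 would make the change in $\zeta_n$ negligible, whereas $P$ increases by at least $0.9$. Mark values at time $n^*$ with a star. Then
$$
I-1.1\le P^*\le I,\qquad 0<a_k^*\lesssim\omega,\qquad W_{n^*}\ge\mathcal E_{n_k}-O(N^{1-p}),
$$
and $\mathcal E_{n^*}-W_{n^*}$ is negligible by Lemma 3.6(ii).

We claim that $s\ge1/4$ and $I-1.2\le P\le2N$ for $n^*\le n\le T_k$. Suppose that this holds from $n^*$ up to $n-1$. The coefficients of $[a_{k+1}]$ in $M_{I-1}$ and $M_I$ are negative. So Lemmas 3.5(ii), 3.6(i) and 3.8 give, at time $n$,
$$
a_{k+1}\ge a_{k+1}^*-\text{negligible}.\tag{3.13}
$$
Since $\mathcal E_n\le\mathcal E_{n^*}$, it follows that $|a_k|\le a_k^*+\text{negligible}$. These two bounds give $s\ge1/4$ and $P^*-o(1)\le P\le N(1+O(\omega))$. This proves the claim, and (3.13) holds on the whole interval.

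Since $\sum d_n\le2$, some time $n_{k+1}\in[n^*,\,n^*+2b^{-p-6\eta}+1]$ has $d_{n_{k+1}}\le b^{p+6\eta}$. This time is good and is at most $T_k$. Drain $k$ gives $|a_k|^p\le b^\eta$ there. By Lemma 3.6(ii) and (3.13), $n_{k+1}$ is a $(k+1)$-start. Moreover,
$$
\mathcal E_{n_k}-\mathcal E_{n_{k+1}}\lesssim N^{1-p}+\omega^p\lesssim N^{-(p-1)/2}\le k^{-2},
$$
by the choice of $D$. ∎

**Theorem 3.10.** *Let $E$ be an infinite-dimensional $L_p$ space, $1<p<2$. Suppose that A3 holds and $K(\gamma)<2/p$. Then there are a closed subspace $C$, closed hyperplanes $H_j$ through the origin, and $x_0\in C$ for which the sequence generated by Algorithm 3.1 does not converge strongly.*

*Proof.* In the construction above, time $0$ is a $k_0$-start and $\mathcal E_0\ge1$. Take $k_0$ so large that the losses in Lemma 3.9 sum to at most $1/2$. By induction, for every $k\ge k_0$ there is a $k$-start $n_k$ with $\mathcal E_{n_k}\ge1/2$.

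The coordinate $a_k$ of $y_{n_k}$ is at least $1/4$. Hence $\{\xi_n\}$ is not relatively compact in $\ell_q$. Since $\xi_n=J\Pi_Cx_n$, the sequence $\{x_n\}$ does not converge. Thus $(w_j)$ is bad, and so is $(\gamma_j)$ by Lemma 3.4.

In a general infinite-dimensional $L_p$ space, choose disjointly supported unit vectors $f_1,f_2,\dots$. Identify $\ell_p$ with their closed span, and $\ell_q$ with the closed span of the $Jf_i$. These identifications preserve the norms, the pairing and $J$. By Lemma 3.2 the example has the same orbit in $E$. ∎

## 4. APPLICATIONS

### 4.1. Convex feasibility problem with explicit weights

If $\gamma_j$ is proportional to $\exp(-K^j)$ with $K>1$, then $\Gamma_m\asymp\exp(-K^{m+1})$ and $K(\gamma)=K$. Geometric weights and summable power weights have $K(\gamma)=1$. Theorems 3.3 and 3.10 give the following.

**Corollary 4.1.** *Let $E$ be an infinite-dimensional $L_p$ space, $1<p<2$, and assume A3. With weights proportional to $\exp(-K^j)$, Algorithm 3.1 converges strongly for all linear data if $K>2/p$, and fails for some linear data if $1<K<2/p$. It also fails for some linear data with any geometric or summable power weights.*

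### 4.2. The divergence condition on the anchor

Let $\beta>0$ and $v=0$, and let $\alpha_n\in(0,1)$ be summable. Put $\beta_n=(1-\alpha_n)\beta$ and $\gamma_{n,j}=(1-\alpha_n)\gamma_j$. These parameters meet all the conditions of [14, Theorem 3.4] except $\sum\alpha_n=\infty$.

For linear data, homogeneity shows that the $n$th iterate of (1.1) is $\prod_{i<n}(1-\alpha_i)$ times that of Algorithm 3.1. The product has a positive limit, so the same threshold decides strong convergence. In particular, when $K(\gamma)<2/p$, the condition $\sum\alpha_n=\infty$ cannot be deleted in an infinite-dimensional $L_p$ space. This is so even for linear data, and even if any strong limit would be accepted.

## 5. CONCLUSION

For linear data in infinite-dimensional $L_p$ spaces, $1<p<2$, the anchor in (1.1) can always be removed when $K(\gamma)>2/p$, and cannot always be removed when $K(\gamma)<2/p$. The positive half holds in all 2-uniformly convex and $p$-uniformly smooth spaces.

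We leave two questions open. The first is the boundary case $K(\gamma)=2/p$. The second is whether the threshold stays the same when $C=E$ is required. Theorem 3.3 covers that case, but the example of Theorem 3.10 uses a proper subspace.
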